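# Constant-Rate Secure Matrix Multiplication on Quasi-Polynomial Batches

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scoring queries against a private database requires two parties to compute additive shares of a product $\mathbf{AB}$, where one party holds $\mathbf A$ and the other holds the $w$ columns of $\mathbf B$. We study how many ideal oblivious transfers (over larger rings, oblivious linear evaluations) this takes with perfect security against semi-honest adversaries. Even when $\mathbf A$ is an $N\times N$ permutation matrix, protocols based on switching networks need $\Omega(\log N)$ transfers per bit of $\mathbf B$, however large $w$ is.

We show that a constant number per bit suffices for *every* $N\times N$ matrix once $w\ge 2^{c\log^3N}$, for an absolute constant $c$. This rate is optimal up to a constant factor. For arbitrary $w$, matrices with $O(N)$ non-zero entries take $O(1+\log N/(\log 2w)^{1/3})$ transfers per bit. Extracting a secret subsequence from $N$ single bits takes $O(N\log^{2/3}N)$ transfers in total. The results follow from a new bilinear algorithm for rectangular matrix multiplication. The constant $c$ is large, so the improvements are asymptotic.

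## 1. Introduction

In privacy-preserving data analysis, one secret linear map is often applied to many vectors. The map may be a table of documents, a join between two datasets, or a shuffle. Such maps tend to be sparse, and the positions of their non-zero entries are as sensitive as their values.

Schoppmann, Gascón & Balle (2018) meet this situation in federated $k$-NN classification, where scoring dominates the running time. Their protocol discards the words that a party never uses and aligns the remaining ones. It then multiplies two dense matrices using a preprocessed multiplication triple. This removes the dependence on unused words. It leaves open how much cryptographic work the product inherently requires, once the generation of the triple is counted.

The usual way to ask this question is to count calls to an ideal oblivious transfer (OT), allowing no other cryptography. The best general method we know of for hiding a sparsity pattern in this model routes the data through a permutation network (Beneš, 1964; Waksman, 1968; Mohassel & Sadeghian, 2013). For $N$ rows of $w$ bits it uses $\Theta(Nw\log N)$ bit OTs. The factor $\log N$ is paid for every column, although the permutation is chosen only once. No switching network avoids it.

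We show that this factor is not inherent. On a batch of quasi-polynomial size it disappears entirely, and so does the dependence on the number of non-zero entries.

**Contributions.** All protocols below are perfectly secure against semi-honest adversaries and run in time polynomial in the size of their inputs. We state the costs over $\mathbb Z_2$. Logarithms are in base two, and
$$\lambda(N,w)=1+\frac{\log N}{(\log 2w)^{1/3}} .$$

1. Any secret $N\times N$ matrix can be applied to $w\ge 2^{8000\log^3N}$ columns with at most $18Nw$ OTs (Corollary 3). The underlying algorithm shows that this matrix product has tensor rank $O(Nw)$ over every commutative ring.
2. For every $w$, a secret $N\times N$ matrix with $O(N)$ non-zero entries, such as a permutation, takes $O(Nw\,\lambda(N,w))$ OTs (Theorem 4). For $w=N^{\Omega(1)}$ the overhead drops from $\log N$ to $O(\log^{2/3}N)$.
3. Extracting a secret subsequence of $N$ bits, in order, takes $O(N\log^{2/3}N)$ OTs with no batching (Theorem 5).
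4. A secret circuit of size $S$ can be evaluated on $w$ inputs with $O(Sw\,\lambda(S,w))$ OTs (Theorem 6).

## 2. Secure Matrix Multiplication

This section fixes the task and reduces it to a question about circuits.

Party 1 holds $\mathbf A\in\mathbb Z_q^{l\times m}$, taken from a public family such as all matrices with at most $s$ non-zero entries. Party 2 holds $\mathbf B\in\mathbb Z_q^{m\times w}$. The functionality $\mathcal F^{\rm MULT}$ gives them matrices $\mathbf C_1$ and $\mathbf C_2$ that are uniform subject to $\mathbf C_1+\mathbf C_2=\mathbf{AB}$. In document scoring, the rows of $\mathbf A$ are documents and the columns of $\mathbf B$ are queries.

**Privacy Requirements.** We require perfect simulation of semi-honest parties, as recalled in Appendix A. The parties may call an ideal *oblivious linear evaluation* (OLE). It takes $a\in\mathbb Z_q$ from Party 1 and $(u,v)\in\mathbb Z_q^2$ from Party 2, and returns $au+v$ to Party 1. For $q=2$ this is exactly one OT of single bits.

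**Controlled Circuits.** A *controlled circuit* has two kinds of gates. *Linear gates*, which are free, compute fixed integer combinations of wires. A *control gate* $g$ multiplies one wire by a ring element $\alpha_g$. The *cost* of the circuit is its number of control gates.

The circuit *realizes* a family of matrices *at width $w$* if, for each $\mathbf A$ in the family, some setting of the controls makes it compute $\mathbf B\mapsto\mathbf{AB}$ on matrices with $w$ columns. Protocol 1 evaluates such a circuit by standard masking.

**Protocol 1: Evaluating a controlled circuit**

1. Party 2 samples a uniform $\mathbf C_2$, and a uniform $v_g$ for each control gate $g$. It runs the circuit on $\mathbf B$, replacing the output of each $g$ by $v_g$. Let $u_g$ be the value entering $g$, and let $\mathbf Y_2$ be the result.
2. Party 1 computes the controls for $\mathbf A$. It obtains $z_g=\alpha_gu_g-v_g$ for all $g$ by parallel OLE calls. Party 2 sends $\mathbf E=\mathbf Y_2-\mathbf C_2$.
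3. Party 1 runs the circuit on the zero matrix, with gate $g$ computing $u\mapsto\alpha_gu+z_g$. It adds $\mathbf E$ to the result $\mathbf Y_1$ to obtain $\mathbf C_1$.

**Theorem 1** (Security). *Given a circuit of cost $t$ that realizes a family at width $w$, Protocol 1 implements $\mathcal F^{\rm MULT}$ for that family with perfect semi-honest security. It uses $t$ parallel OLE calls and one message of $lw$ ring elements.*

The proof is in Appendix A. That appendix also treats a matrix $\mathbf B$ shared among many parties that may collude arbitrarily. From here on we construct circuits, and these work over every commutative ring with identity.

## 3. Dense Matrices

This section presents the main construction.

**Theorem 2.** *Let $D\ge2$ be an integer, $r=2^D$, and $w\ge2^{1000D^3}$. There is a circuit of cost at most $6rw$ that realizes all $r\times r$ matrices at width $w$. Its controls are integer linear forms in the entries of $\mathbf A$, and no control gate feeds another. Computing the controls and evaluating the linear gates takes $O(rwD^3)$ additions and subtractions.*

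In algebraic terms, the product of an $r\times r$ matrix and an $r\times w$ matrix has rank at most $6rw$. Splitting a rectangular matrix into square blocks gives the following.

**Corollary 3.** *If $\mu=\min(l,m)\ge2$ and $w\ge2^{8000\log^3\mu}$, then all $l\times m$ matrices are realized at width $w$ with cost at most $9(l+m)w$.*

On such a batch, scoring a query against $l$ documents over $m$ words therefore takes $O(l+m)$ OLE calls, whatever the lengths of the documents.

**Embeddings.** We place many copies of $\mathbf A$ inside an operator that is diagonal in a fixed basis. The change of basis is free, so applying the operator costs one control gate per dimension.

An *embedding of order $r$* consists of finite sets $\Omega$ and $\mathcal C$, two injections $x,y:\mathcal C\times[r]\to\Omega$ with disjoint images, and an $\Omega\times\Omega$ matrix $\Phi(\mathbf A)$, such that:

- **(E1)** For a fixed matrix $\mathbf T$ invertible over $\mathbb Z$, the matrix $\mathbf T^{-1}\Phi(\mathbf A)\mathbf T$ is diagonal, and its entries are integer linear forms in $\mathbf A$.
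- **(E2)** The entry of $\Phi(\mathbf A)$ in row $y(c',I)$ and column $x(c,J)$ is $A_{IJ}$ if $c=c'$, and zero otherwise.

Its *density* is $r|\mathcal C|/|\Omega|$. An embedding multiplies $\mathbf A$ by $|\mathcal C|$ columns at cost $|\Omega|$, so our goal is constant density.

**Logarithmic Overhead.** The schoolbook algorithm for $2\times2$ matrices gives an embedding of density $1/4$ on eight symbols. Its $D$-th tensor power has order $2^D$ but density only $4^{-D}$, because a string is usable only if all its $D$ symbols are input symbols.

We recover this loss by taking strings of length $3D^2$ and summing tensor powers over about $4^D$ overlapping sets of positions. A constant fraction of the strings then has exactly one usable set. Removing the unwanted terms of the sum costs a factor $2D+1$.

**Lemma 1.** *For every $D\ge2$ there is an embedding of order $2^D$ with $|\Omega|=2^{9D^2}$ and density at least $1/(32(2D+1))$.*

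**Constant Overhead.** The second step converts low density into a larger batch.

**Lemma 2.** *Given an embedding on $\Omega$ of density $\eta$ and an integer $n\ge1$, there is an embedding of the same order on $\Omega^n$ with density $n\eta(1-2\eta)^{n-1}$.*

Taking $n=\Theta(D)$ yields constant density on a set of size $2^{O(D^3)}$. We prove both lemmas, Theorem 2 and Corollary 3 in Appendix B.

## 4. Sparse Matrices

When the batch is too small for Corollary 3, we can still apply Theorem 2 to small blocks. For sparse matrices this is enough to improve on switching networks.

### 4.1. Permutations and General Sparsity Patterns

Any $D$ consecutive layers of a Beneš network act within blocks of $2^D$ rows. Theorem 2 evaluates all of them for a constant times the cost of one layer, with $D=\Theta(\log^{1/3}w)$. General sparse matrices reduce to three permutations.

**Theorem 4.** *For all $N\ge2$ and $w\ge1$, the $N\times N$ permutation matrices are realized at width $w$ with cost $O(Nw\,\lambda(N,w))$. The same bound holds for $l\times m$ matrices with at most $s$ non-zero entries, where $N=l+m+s$.*

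### 4.2. Order-Preserving Selection

A *selection matrix* moves a subset of the rows to the front, keeps their order, and fills the rest with zeros. In this case neighboring rows travel together over long distances, so they can form a batch of their own.

**Theorem 5.** *For all $N\ge2$ and $w\ge1$, the $N\times N$ selection matrices are realized at width $w$ with cost $O(Nw\,\lambda(N,Nw))$. For $w=1$ this is $O(N\log^{2/3}N)$.*

### 4.3. Hiding the Classifier

The wiring of a circuit is also a sparse matrix. A server can thus hide a whole classification program with the overhead of Theorem 4.

**Theorem 6.** *Suppose Party 1 holds an arithmetic circuit over $\mathbb Z_q$ of fan-in two. Only its numbers of inputs, gates and outputs are public, and they sum to $S$. Party 2 can obtain the outputs on $w$ private inputs, with perfect semi-honest security, using $O(Sw\,\lambda(S,w))$ OLE calls.*

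Theorems 4, 5 and 6 are proved in Appendix C.

## 5. Comparison with Lower Bounds

We compare our protocols with two known lower bounds, both for $q=2$.

**Switching Networks.** Consider a network without fan-out whose switches each pass or exchange two bits. Suppose it realizes all $N$ cyclic shifts of $N$ rows of $w$ bits. The paths from one input bit to its $N$ destinations form a prefix-free binary code, so their average length is at least $\log N$. Each switch carries two bits, so there are at least $\frac12Nw\log N$ switches (cf. Pippenger & Valiant, 1976). The cost in Theorem 4 is asymptotically smaller whenever $N$ and $w$ both grow.

**Arbitrary Protocols.** One OT of $L$-bit strings requires at least $L$ bit OTs under perfect semi-honest security (Dodis & Micali, 1999; Wolf & Wullschleger, 2008). A secret permutation gives such a transfer with $L=\lfloor N/2\rfloor w$. Party 1 chooses whether to exchange two halves of the rows, and Party 2 then reveals its share of the first half. Hence the cost $O(Nw)$ in Corollary 3 for square matrices is optimal up to a constant factor, even among protocols that handle only permutations.

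## 6. Related work

Permutation networks are used in private set intersection (Huang et al., 2012) and private function evaluation (Mohassel & Sadeghian, 2013). Universal circuits (Valiant, 1976) have a similar logarithmic overhead. Under computational assumptions the overhead can be reduced or avoided. Homomorphic encryption gives linear-cost private function evaluation (Katz & Malka, 2011). Chase et al. (2020) group Beneš layers into small permutations, as we do, and implement those with pseudorandom generators. Our protocols use nothing beyond ideal OT or OLE.

Constant rate through amortization is known for other information-theoretic tasks. Applebaum & Arkis (2018) obtain it for conditional disclosure of secrets, using secrets whose length is exponential in the size of the input domain. Our batch is quasi-polynomial in the size of the secret matrix.

In algebraic complexity, Brockett & Dobkin (1976) and Coppersmith (1982) give linear or near-linear bounds for products in which one of the three matrices is much larger than the other two. In our product, both $\mathbf B$ and the result are large. For this shape, Lotti & Romani (1983) show that the exponent for $w=N^k$ is $k+1+O(1/\log k)$. The exponent of square matrix multiplication was recently bounded by $9/4$ (OpenAI, 2026). Exponent bounds leave a factor $N^{o(1)}$ unspecified, so they do not by themselves improve on an overhead of $\log N$.

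Recent work on the Walsh–Hadamard transform (arXiv:2612.27217, Lemma 15.2) speeds up a fixed, public sparse matrix on a batch whose size is exponential in a power of the row sparsity. We know of no earlier rank bound $O(Nw)$ for quasi-polynomial $w$.

Several ingredients of our proof have precedents. Embedding matrix products in diagonalizable algebras is in the spirit of Cohn & Umans (2003). Discarding colliding strings resembles the pruning of Coppersmith & Winograd (1990). The height filter in Lemma 1 plays the role of Bini's (1980) interpolation. Lemma 2 can be read as a many-term form of trilinear aggregation (Pan, 1984), and both counting arguments follow the pattern of the tribes function (Ben-Or & Linial, 1985). The routing schedule behind Theorem 5 is the butterfly compaction of Goodrich (2011).

## 7. Conclusion

On batches of quasi-polynomial size, applying a secret square matrix costs only a constant factor more OTs than transferring the data obliviously once. On batches of polynomial size, sparse matrices still cost a power of $\log N$ less than switching networks.

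Our constants are far too large for practice: Theorem 2 first applies at $w=2^{8000}$. We obtain no improvement for general permutations of constant-length rows, and the cost per query remains linear in the number of documents. The main open question is whether constant rate is possible with a batch of polynomial size, even for permutations.

## A. Security

A protocol is perfectly secure against semi-honest adversaries if each party's view can be simulated from its own input and output. The simulated view together with the ideal outputs must have the same distribution as the real view together with the real outputs. Such protocols compose sequentially (Goldreich, 2004).

*Proof of Theorem 1.* We claim that on every wire the two parties' values add up to the true value. This holds at the inputs and is preserved by linear gates. At a control gate whose input is shared as $u+u_g$, the outputs add up to
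$$(\alpha_gu+z_g)+v_g=\alpha_g(u+u_g).$$
Hence $\mathbf C_1+\mathbf C_2=\mathbf Y_1+\mathbf Y_2=\mathbf{AB}$, and $\mathbf C_2$ is uniform.

Party 2 receives nothing. Its view consists of its input, its output and the independent masks $v_g$.

For Party 1, order the gates topologically. The value $u_g$ depends only on $\mathbf B$ and earlier masks. Therefore $(z_g)_g$ is uniform and independent of $\mathbf C_2$. The simulator samples this vector, computes $\mathbf Y_1$, and sets $\mathbf E=\mathbf C_1-\mathbf Y_1$. □

**More Parties.** Suppose $\mathbf B$ is additively shared among $p$ parties with private channels, and one of them holds $\mathbf A$. The holder multiplies its own share locally and runs Protocol 1 with each other party, for a total of $(p-1)t$ OLE calls. Finally, each party sends a uniform matrix to every other party. It subtracts what it sent from its share and adds what it received.

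Replace each execution of Protocol 1 by $\mathcal F^{\rm MULT}$, and consider any proper coalition. Everything it receives from interactions with honest parties is uniform and independent. Given its view, the honest outputs are uniform subject to the correct total. A simulator therefore samples this view conditioned on the coalition's outputs, by solving for the final messages of one honest party.

## B. Details from Section 3

### B.1. Proof of Lemma 1

**One site.** Let
$$\Sigma=\{\mathsf{in}_0,\mathsf{in}_1,\ \mathsf{mid}_{00},\mathsf{mid}_{01},\mathsf{mid}_{10},\mathsf{mid}_{11},\ \mathsf{out}_0,\mathsf{out}_1\}.$$
For $i,j\in\{0,1\}$, define an operator $P_{ij}$ on $\mathbb Z^\Sigma$ by
$$P_{ij}\,\mathsf{in}_j=P_{ij}\,\mathsf{mid}_{ij}=\mathsf{mid}_{ij}+\mathsf{out}_i,$$
and let it send the other six symbols to zero. The eight vectors
$$\mathsf{in}_j-\mathsf{mid}_{0j}-\mathsf{mid}_{1j},\qquad \mathsf{mid}_{ij}+\mathsf{out}_i,\qquad \mathsf{out}_i \tag{1}$$
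form a basis of $\mathbb Z^\Sigma$, since the change of basis is unitriangular. The operator $P_{ij}$ fixes $\mathsf{mid}_{ij}+\mathsf{out}_i$ and annihilates the other seven vectors. Thus all four operators are diagonal in this basis.

Give in-symbols, mid-symbols and out-symbols the *heights* $-1$, $0$ and $1$. Every non-zero entry of $P_{ij}$ raises the height by $0$, $1$ or $2$. The only entry that raises it by $2$ takes $\mathsf{in}_j$ to $\mathsf{out}_i$, and this entry equals $1$. The height $h$ of a string is the sum of the heights of its symbols.

**Transversals.** Arrange $k=3D^2$ sites in a grid with $D$ rows and $3D$ columns. Let $\Omega=\Sigma^k$, so that $|\Omega|=2^{9D^2}$. A *transversal* $L$ contains one site $L(g)$ from each row $g$. For fixed $L'$ and uniformly random $L$,
$$\mathbb E\,4^{-|L\setminus L'|}=\Big(\frac1{3D}+\frac14\Big(1-\frac1{3D}\Big)\Big)^D=4^{-D}\Big(1+\frac1D\Big)^D\le e\,4^{-D}.$$
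Let $M=4^{D-2}$. Choose $L_1,\dots,L_M$ in turn, with $L_s$ minimizing $\sum_{s'<s}4^{-|L_s\setminus L_{s'}|}$. Each minimum is at most the corresponding average, and $|L\setminus L'|=|L'\setminus L|$. Summing over ordered pairs gives
$$\sum_{s\ne s'}4^{-|L_{s'}\setminus L_s|}\le M(M-1)\,e\,4^{-D}. \tag{2}$$

**The operator.** Identify $[r]$ with $\{0,1\}^D$. Write $P^{(z)}$ for $P$ acting on site $z$ and as the identity on the other sites. Define
$$\Phi(\mathbf A)=\sum_{s=1}^M\ \sum_{I,J\in\{0,1\}^D}A_{IJ}\prod_{g=1}^DP_{I_gJ_g}^{(L_s(g))}. \tag{3}$$
Every term is diagonal in the $k$-th tensor power of the basis (1). This proves (E1).

**The columns.** Consider pairs $(s,\rho)$, where $\rho$ assigns symbols to the sites outside $L_s$. Call the pair *bad* if, for some $s'\ne s$, the sites of $L_{s'}\setminus L_s$ all hold in-symbols or all hold out-symbols. Otherwise call it *good*.

For uniform $\rho$, each of these two events has probability $4^{-|L_{s'}\setminus L_s|}$. By (2), the fraction of bad pairs is at most
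$$2(M-1)\,e\,4^{-D}<e/8<1/2 .$$
Classify the good pairs by $h(\rho)$ modulo $2D+1$, and let $\mathcal C$ be a largest class. Then
$$\frac{r|\mathcal C|}{|\Omega|}\ \ge\ \frac{2^D\,M\,8^{k-D}}{2(2D+1)\,8^k}=\frac1{32(2D+1)} .$$

For $c=(s,\rho)\in\mathcal C$, let $x(c,J)$ extend $\rho$ by placing $\mathsf{in}_{J_g}$ at $L_s(g)$ for every $g$. Let $y(c,I)$ extend it by placing $\mathsf{out}_{I_g}$ there.

Because $c$ is good, $s$ is the only index whose transversal holds only in-symbols in $x(c,J)$. It is also the only index whose transversal holds only out-symbols in $y(c,I)$. Hence $x$ and $y$ are injective. Moreover, for all $c,c'\in\mathcal C$,
$$h(y(c',I))-h(x(c,J))\equiv2D\pmod{2D+1}. \tag{4}$$
In particular, the images of $x$ and $y$ are disjoint.

**Verifying (E2).** Let $c=(s,\rho)$ and $c'=(s',\rho')$. Suppose the term of (3) indexed by $(s'',I'',J'')$ has a non-zero entry from $x(c,J)$ to $y(c',I)$. Then the two strings agree outside $L_{s''}$, and their height difference lies in $\{0,\dots,2D\}$.

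By (4), the difference equals $2D$. So every site of $L_{s''}$ passes from an in-symbol to an out-symbol. The uniqueness noted above gives $s=s''=s'$. It follows that $\rho=\rho'$, $J''=J$ and $I''=I$.

Conversely, when $c=c'$, the term indexed by $(s,I,J)$ contributes exactly $A_{IJ}$. □

### B.2. Proof of Lemma 2

Let $\Omega_0$ be the complement in $\Omega$ of the images of $x$ and $y$, so that $|\Omega_0|=(1-2\eta)|\Omega|$. On $\Omega^n$ define
$$\Phi'(\mathbf A)=\sum_{\nu=1}^n\Phi(\mathbf A)^{(\nu)},$$
where the $\nu$-th term acts on coordinate $\nu$ alone. The matrix $\mathbf T^{\otimes n}$ diagonalizes this operator, which gives (E1).

Let $\mathcal C'=[n]\times\mathcal C\times\Omega_0^{n-1}$. Define $x'((\nu,c,\rho),J)$ by inserting $x(c,J)$ into $\rho$ at coordinate $\nu$. Define $y'$ in the same way from $y$. These maps are injective and have disjoint images. The density is $n\eta(1-2\eta)^{n-1}$.

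For (E2), compare the strings $x'((\nu,c,\rho),J)$ and $y'((\nu',c',\rho'),I)$. They differ at coordinate $\nu$, since only the first contains an element of the image of $x$. Likewise they differ at $\nu'$.

The operator $\Phi'$ only connects strings that differ in at most one coordinate. So the entry vanishes unless $\nu=\nu'$ and $\rho=\rho'$. In that case only the $\nu$-th term contributes. By (E2) for $\Phi$, it gives $A_{IJ}$ if $c=c'$ and zero otherwise. □

### B.3. Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Let $n$ be the least power of two with $n\ge16(2D+1)$. Then $n<80D$. Take the embedding of Lemma 1 and discard elements of $\mathcal C$ until the density is exactly $1/(2n)$. This is possible because $2^{9D^2-D}/(2n)$ is an integer.

Lemma 2 now gives an embedding on $\Omega'=\Omega^n$, with $|\Omega'|\le2^{720D^3}$, of density
$$\tfrac12(1-1/n)^{n-1}\ge\frac1{2e}.$$

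Let $w_0=|\mathcal C'|$. Given $w_0$ columns indexed by $\mathcal C'$, place $B_{Jc}$ at position $x'(c,J)$ and zero elsewhere. Apply $\Phi'(\mathbf A)$. By (E2), position $y'(c,I)$ then holds $(\mathbf{AB})_{Ic}$. By (E1), this takes a single layer of $|\Omega'|\le2e\,rw_0$ control gates, whose controls are integer linear forms.

Split the $w$ columns into groups of $w_0$, padding the last group. Since $w_0\le2^{720D^3}\le w/100$, the total cost is at most $2e\,r(w+w_0)\le6rw$.

It remains to count additions. The change of basis is a tensor power of (1) over $kn=O(D^3)$ sites. Applied one site at a time, it and its inverse take $O(D^3|\Omega'|)$ operations per group. Each diagonal entry for $\Phi$ is a sum of at most $M$ entries of $\mathbf A$, and each diagonal entry for $\Phi'$ is a sum of $n$ of those. The controls therefore take $O(M|\Omega|+n|\Omega'|)=O(D|\Omega'|)$ additions. □

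The circuit can be built in time polynomial in $w$, since all the sets enumerated above have size at most $w$.

*Proof of Corollary 3.* Take $D=\max(2,\lceil\log\mu\rceil)$. Then $D\le2\log\mu$ and $\mu\le r\le2\mu$, so Theorem 2 applies. Cover $\mathbf A$ with $\lceil\max(l,m)/r\rceil$ square blocks of size $r$, padded with zeros. The cost is at most $6w(\max(l,m)+2\mu)\le9(l+m)w$. □

## C. Details from Section 4

### C.1. Proof of Theorem 4

**Permutations.** By padding, assume $N=2^n$ with $n\ge2$. The Beneš network writes any permutation of $\{0,1\}^n$ as a product of $2n-1$ layers, which can be found in polynomial time. Each layer exchanges some pairs of addresses that differ in one bit, and the position of that bit is public.

An exchange of two ring elements costs one control gate, applied to their difference. This gives cost $O(Nwn)$, which suffices when $w<2^{8000}$.

Otherwise let $D=\min(n,\lfloor(\log w)^{1/3}/10\rfloor)\ge2$. Split the layers into $\lceil(2n-1)/D\rceil$ consecutive groups of at most $D$ layers. Each group changes only address bits in a public set of size $D$. After a public reordering of the rows, its product is thus block diagonal with blocks of size $2^D$.

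Theorem 2, applied to each block, realizes a group with cost at most $6Nw$. The number of groups is $O(\lambda(N,w))$.

**Sparse matrices.** We use a standard reduction by prefix sums. List exactly $s$ entries of $\mathbf A$, adding dummy entries of value zero if needed. Let $\mathbf b_1,\dots,\mathbf b_m$ be the rows of $\mathbf B$, and let $\mathbf b_0=0$.

1. Form the differences $\mathbf b_j-\mathbf b_{j-1}$. Append one zero row for each listed entry, and $l$ further zero rows as markers.
2. Permute so that the differences appear in order, with the $j$-th followed by the rows for the entries of column $j$. Take prefix sums. The row for entry $(i,j)$ now holds $\mathbf b_j$.
3. Multiply each entry's row by the value of that entry, and all other rows by zero.
4. Permute so that the markers appear in order, with the $i$-th immediately preceded by the rows for the entries of row $i$. Take prefix sums. Marker $i$ now holds the sum of the first $i$ rows of $\mathbf{AB}$.
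5. Permute the markers to the front and take differences.

Differences and prefix sums use only linear gates. Step 3 costs $Nw$, and there are three permutations of $N$ rows. □

### C.2. Proof of Theorem 5

Assume $N=2^n$, and index the rows from zero. First set the unselected rows to zero, at cost $Nw$. For a selected row $i$, let $\tau(i)$ be its destination and let $d(i)=i-\tau(i)$. The function $\tau$ is strictly increasing, and $d$ is non-decreasing. Define
$$p_b(i)=\tau(i)+2^b\lfloor d(i)/2^b\rfloor .$$
Each $p_b$ is strictly increasing, with $p_0(i)=i$ and $p_n(i)=\tau(i)$. We move the rows from $p_0$ to $p_n$ in stages.

**One stage.** Suppose the selected rows are at positions $p_b$ and all other positions hold zero. Cut the array into consecutive chunks of $2^b$ rows. Selected rows with different values of $\lfloor d/2^b\rfloor$ are more than $2^b$ positions apart. So all selected rows in a chunk share this value.

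For $b+D\le n$, passing to $p_{b+D}$ therefore moves each non-empty chunk as a whole. It moves by $\lfloor d/2^b\rfloor\bmod2^D$ chunks towards the front. Chunks that arrive at the same place can be added, because $p_{b+D}$ is injective.

Regard each chunk as a single row of width $2^bw$. The stage is then a matrix supported on $2^D$ adjacent diagonals. It is covered by at most $2N/2^{b+D}$ blocks of size $2^D$, in public positions.

If $D\ge2$ and $b+\log w\ge1000D^3$, Theorem 2 realizes the stage with cost at most $12Nw$. If $D=1$, one control gate per matrix entry and column gives cost at most $2Nw$.

**Counting stages.** At position $b$ take
$$D=\max\big(1,\lfloor(b+\log w)^{1/3}/10\rfloor\big),$$
shortening the last stage so that it ends at $n$. Put $\beta=\log2w$. Every stage but the last satisfies $(b+\beta)^{1/3}/21\le D\le b+\beta$. Hence, for such a stage,
$$\sum_{j=b}^{b+D-1}(j+\beta)^{-1/3}\ \ge\ D\,(2(b+\beta))^{-1/3}\ \ge\ \frac1{27}.$$
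The number of stages is therefore at most
$$1+27\sum_{j=0}^{n-1}(j+\beta)^{-1/3}=O\Big(1+\frac n{(n+\beta)^{1/3}}\Big)=O(\lambda(N,Nw)).\qquad\square$$

### C.3. Proof of Theorem 6

Add an input wire carrying the constant $1$, and number the gates topologically. Every gate is then a product of two linear forms in earlier wires, each with at most two terms. Let $\mathbf A$ have one row for each such form and one row selecting each output. This matrix has $O(S)$ rows, columns and non-zero entries.

The parties build shares $\mathbf W+\mathbf U$ of the wire values, with one row per wire and one column per input. Party 2 fixes all of $\mathbf U$ in advance. Its rows for input wires hold the actual values, and its rows for gates are uniform. Party 1 sets the input rows of $\mathbf W$ to zero. The parties first obtain shares of $\mathbf{AU}$, using Theorems 1 and 4.

They then process the gates in order. Party 1 already knows the rows of $\mathbf W$ for all earlier wires. It adds the two relevant rows of $\mathbf{AW}$ to its share of $\mathbf{AU}$. In each column, the parties now hold shares $a_1+a_2$ and $b_1+b_2$ of the gate's two factors.

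Let $u$ be the gate's entry of $\mathbf U$ in that column. Party 2 samples a uniform $v$. With two OLE calls, Party 1 obtains
$$a_1b_2+v\qquad\text{and}\qquad b_1a_2+a_2b_2-v-u .$$
Adding $a_1b_1$ to their sum gives $(a_1+a_2)(b_1+b_2)-u$, which is the required entry of $\mathbf W$. At the end, Party 1 computes its shares of the outputs from $\mathbf{AW}$ and $\mathbf{AU}$ in the same way, and sends them. The gates take $O(Sw)$ further OLE calls in total.

For security, replace the first step by $\mathcal F^{\rm MULT}$. Party 1's share of $\mathbf{AU}$ is uniform and independent of $\mathbf U$. Given this share, the values $a_2$ and $b_2$ depend only on earlier rows of $\mathbf U$. The fresh pair $(v,u)$ therefore makes the two OLE outputs uniform and independent of everything Party 1 has seen. Its simulator samples all received values uniformly.

Party 2 receives only a uniform share of $\mathbf{AU}$ and the final message. That message is determined by this share and Party 2's output. □
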